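\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\def\BV{{\rm BV}}
\def\R{\mathbb{R}}
\def\argmin{\mathop{\rm argmin}}
\def\e{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost Everywhere and $L_p$ Convergence of Multiscale Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiscale scheme of Tadmor, Nezzar and Vese,
\[u_k:=\argmin_u\ \{\tfrac12\|f-u\|_{L_2}^2+t_k|u-u_{k-1}|_{\BV}\},\qquad u_0=0,\]
on a bounded Lipschitz domain in $\R^d$. Wang proved that $u_k\to f$ in $L_2$ when $f\in L_2$ and $t_k=t_0r^k$, $0<r<1$. For the same scales we prove that $u_k\to f$ almost everywhere for every $f\in L_1$. The maximal function $\sup_k|u_k|$ is of weak type $(1,1)$ and is bounded on $L_p$ for $1<p<p(r)$, with an explicit $p(r)>2$. In particular the decomposition converges in these spaces. The constants depend neither on the domain nor on the dimension. We show that such bounds fail for large $p$, and that $p(r)$ has the optimal order $\log(1/r)$ as $r\to0$. For $f\in L_2$ we obtain almost everywhere convergence and $\|\sup_k|f-u_k|\|_{L_2}\le2\|f\|_{L_2}$ for every sequence $t_k\downarrow0$.
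\end{abstract}

\section{Introduction: Problems and Results}
A standard way to separate the structure of a function from its oscillation is to minimize a distortion term plus a multiple of a smoothness term. For the pair $(L_2,\BV)$ this is the Rudin--Osher--Fatemi problem \cite{ROF}:
\begin{equation}\label{rof}
S_tg:=\argmin_{w\in\BV(\Omega)\cap L_2(\Omega)}\ \{\tfrac12\|g-w\|_{L_2}^2+t|w|_{\BV}\}.
\end{equation}
Tadmor, Nezzar and Vese \cite{TNV} proposed to apply it repeatedly to the residual. Given scales $t_1\ge t_2\ge\dots>0$ with $t_k\to0$, put $v_0:=f$, $u_0:=0$ and
\begin{equation}\label{scheme}
w_k:=S_{t_k}v_{k-1},\qquad u_k:=w_1+\dots+w_k,\qquad v_k:=f-u_k.
\end{equation}
The map $S_t$ extends by continuity to $L_1(\Omega)$, so every integrable function has a formal expansion $f\sim\sum_kw_k$.

In \cite{TNV} the expansion was shown to converge in $L_2$ for dyadic scales and for $f$ with some smoothness. Wang \cite[Theorem 4.2]{Wang} proved $L_2$ convergence for every $f\in L_2$ and $t_k=t_0r^k$. We consider three questions which that theorem leaves open:
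\begin{description}
\item[(i)] Does the expansion converge pointwise, and for which scales?
\item[(ii)] Does it converge when $f$ is merely integrable?
\item[(iii)] Does it converge in $L_p$ when $f\in L_p$?
\end{description}
The map $f\mapsto u_k$ is nonlinear, and for $p\ne2$ the contraction property of $S_t$ gives only $\|v_k\|_{L_p}\le2^k\|f\|_{L_p}$. Nevertheless $(u_k)$ turns out to behave much like a martingale.

We call the scales \emph{$r$-lacunary}, $0<r<1$, if $t_{k+1}\le rt_k$ for all $k$. Put
\begin{equation}\label{pr}
\theta:=\frac{\sqrt{1+8r}-1}{2}\in(0,1),\qquad p(r):=2+\log_2\frac1\theta.
\end{equation}
Since $\theta(1+\theta)=2r$, we have $p(r)>\max\{2,\,1+\log_2(1/r)\}$. For dyadic scales, $p(1/2)=2.69\ldots$

\begin{theorem}\label{main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain.
\begin{enumerate}
\item For arbitrary scales $t_k\downarrow0$ and $f\in L_2$, we have $u_k\to f$ a.e. and
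\[\Big\|\sup_{k\ge m}|f-u_k|\Big\|_{L_2}\le2\|f-u_m\|_{L_2}\qquad(m\ge0).\]
\item For $r$-lacunary scales and $f\in L_1$, we have $u_k\to f$ a.e. and
\[\lambda\,\big|\{\sup_k|u_k|>\lambda\}\big|\le C_r\|f\|_{L_1}\qquad(\lambda>0).\]
\item For $r$-lacunary scales, $1<p<p(r)$ and $f\in L_p$, we have $u_k\to f$ in $L_p$ and
\[\big\|\sup_k|u_k|\big\|_{L_p}\le C_{p,r}\|f\|_{L_p}.\]
\item For each $r$ there is $p^*(r)<\infty$ such that, for $p>p^*(r)$ and $d\ge3$, the inequality in 3 fails for every constant depending only on $p,r,d$. For small $r$ one can take $p^*(r)=1+280\log_2(1/r)$.
\end{enumerate}
The constants $C_r$ and $C_{p,r}$ depend only on their subscripts.
\end{theorem}

The paper is organized as follows.
\begin{description}
\item[Section 2:] Notation and standard facts about $\BV(\Omega)$.
\item[Section 3:] The minimizing pair for (\ref{rof}) and its extension to $L_1$.
\item[Section 4:] Part 1 of Theorem \ref{main}. Norm convergence in $L_2$ is known from \cite{TNV,Wang,MNR,KRW}. Other work treats residual estimates \cite{LRV,KRW}, the topologies of $\BV$ \cite{LM}, and the failure of convergence for inverse problems \cite{RR}. In one dimension the scheme is identified in \cite{KRW} with a single minimization (\ref{rof}). For $d\ge2$ we know of no earlier general result on almost everywhere convergence, on data outside $L_2$, or on convergence in $L_p$ with $p>2$.
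\item[Section 5:] Part 2, and part 3 for $p<2$, by a stopping time argument in which the stopping sets solve a perimeter minimization problem.
\item[Section 6:] Part 3 for $p>2$.
\item[Section 7:] Part 4, by an example on a graph which is then transferred to $\R^d$.
\end{description}

\section{The Space $\BV(\Omega)$ and Perimeter}
Throughout, $\Omega$ is a bounded Lipschitz domain in $\R^d$, $d\ge1$. We use the following notation:
\begin{itemize}
\item $\|u\|_p:=\|u\|_{L_p(\Omega)}$ and $\ip uv:=\int_\Omega uv\,dx$.
\item $J(u):=|u|_{\BV}=|Du|(\Omega)$, with $J(u)=+\infty$ for $u\in L_1\setminus\BV$.
\item $P(E):=J(\chi_E)$ is the perimeter of $E$ in $\Omega$.
\item $T_\lambda u:=\max\{-\lambda,\min\{u,\lambda\}\}$ and $G_\lambda u:=u-T_\lambda u$.
\item For $v\in L_2$, $\|v\|_*$ is the least $t$ such that $|\ip v\phi|\le tJ(\phi)$ for all $\phi\in\BV\cap L_2$ ($+\infty$ if there is none).
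\end{itemize}
The functional $J$ is lower semicontinuous on $L_1$, bounded sets of $\BV$ are precompact in $L_1$, and the coarea formula
$J(u)=\int_\R P(\{u>s\})\,ds$
holds; see \cite[Chapter 3]{AFP}. By the coarea formula, truncation and taking absolute values do not increase $J$, and
\begin{gather}
J(u)=J(u^+)+J(u^-),\label{pm}\\
P(E\cup F)+P(E\cap F)=J(\chi_E+\chi_F)\le P(E)+P(F).\label{submod}
\end{gather}
In particular $P(E\cup F)$ and $P(E\setminus F)$ are at most $P(E)+P(F)$. Also, every open interval of length $\ell$ contains a number $s$ with
\begin{equation}\label{select}
P(\{u>s\})\le J(u)/\ell.
\end{equation}

\section{The Minimizing Pair for $(L_2(\Omega),\BV(\Omega))$}
We use two known properties of (\ref{rof}). First, if $g\in L_2$, $w=S_tg$ and $v=g-w$, then $v\in t\,\partial J(w)$, that is,
\begin{equation}\label{EL}
\|v\|_*\le t,\qquad \ip vw=tJ(w);
\end{equation}
see \cite{Meyer} and \cite[Section 3]{Wang}. Second, $\partial J$ is completely accretive \cite{ABCM}, so that
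\begin{equation}\label{contr}
\|S_tg-S_t\tilde g\|_p\le\|g-\tilde g\|_p\qquad(g,\tilde g\in L_2,\ 1\le p\le\infty).
\end{equation}
Thus the odd map $S_t$ has a unique continuous extension to $L_1$. We need the level set form of (\ref{EL}), which is well known for $L_2$ data.

\begin{lemma}\label{level}
Let $g\in L_1$, $w=S_tg$ and $v=g-w$. Then:
\begin{enumerate}
\item $|\int_Ev|\le tP(E)$ for every measurable $E\subset\Omega$.
\item $\int_{\{w>s\}}v=tP(\{w>s\})$ for a.e. $s\in\R$. The same holds for $(-w,-v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g\in L_2$. Then 1 is contained in (\ref{EL}). In particular $\int_\Omega v=0$, so
\[\int_\R\int_{\{w>s\}}v\,dx\,ds=\ip vw=t\int_\R P(\{w>s\})\,ds.\]
Together with 1 this gives 2.

For $g\in L_1$ take $g^n\in L_2$ with $g^n\to g$ in $L_1$. Then $w^n\to w$ and $v^n\to v$ in $L_1$, and 1 passes to the limit. For a.e. $s$, the identity in 2 holds for all $n$ and $|\{w=s\}|=0$. For such $s$ we have $\chi_{\{w^n>s\}}\to\chi_{\{w>s\}}$ in $L_1$. Lower semicontinuity gives $tP(\{w>s\})\le\int_{\{w>s\}}v$, and 1 gives the reverse inequality. The last assertion holds because $S_t$ is odd.
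\end{proof}

\section{Multiscale Decompositions in $L_2$}
Let $f\in L_2$. Squaring $v_{k-1}=v_k+w_k$ and using (\ref{EL}) gives the energy identity of \cite{TNV}:
\begin{equation}\label{energy}
\|v_n\|_2^2+\sum_{k=1}^n\big\{\|w_k\|_2^2+2t_kJ(w_k)\big\}=\|f\|_2^2.
\end{equation}

\begin{theorem}\label{L2}
Let $t_k\downarrow0$ and $f\in L_2$. Then $\|\sup_{k\ge m}|v_k|\|_2\le2\|v_m\|_2$ for all $m\ge0$, and $u_k\to f$ in $L_2$ and almost everywhere.
\end{theorem}
\begin{proof}
The scheme can be restarted at $v_m$, so it suffices to prove the inequality for $m=0$. Put
\[M_k:=\max_{0\le j\le k}u_j,\qquad \Delta_k:=M_k-M_{k-1},\qquad Y_k:=M_k-u_k.\]
These functions lie in $\BV\cap L_2$. The function $w_k-Y_{k-1}=u_k-M_{k-1}$ has positive part $\Delta_k$ and negative part $Y_k$. By (\ref{pm}),
\[J(\Delta_k)\le J(w_k)+J(Y_{k-1})-J(Y_k).\]
Multiply by $t_k$ and sum by parts. Since $Y_0=0$ and $t_k$ is nonincreasing,
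\[\sum_{k=1}^nt_kJ(\Delta_k)\le\sum_{k=1}^nt_kJ(w_k)\le\tfrac12\|f\|_2^2.\]
Where $\Delta_k\neq0$ we have $M_k-f=-v_k$. Hence
\[\|M_k-f\|_2^2-\|M_{k-1}-f\|_2^2=-2\ip{v_k}{\Delta_k}-\|\Delta_k\|_2^2\le2t_kJ(\Delta_k),\]
and therefore $\|M_n-f\|_2^2\le2\|f\|_2^2$. Applying this to $-f$ gives the same bound for $m_n:=\min_{0\le j\le n}u_j$. The maximal inequality follows from
\[\max_{0\le k\le n}|v_k|^2\le(M_n-f)^2+(m_n-f)^2.\]

It remains to show that $\|v_n\|_2\to0$, for then $\sup_{k\ge m}|v_k|$ decreases to $0$ a.e. The sequence $v_n$ is bounded in $L_2$ and $\|v_n\|_*\le t_n$, so $v_n\rightharpoonup0$. Moreover
\[\|v_n\|_2^2=\ip{v_n}f-\sum_{k=1}^n\ip{v_n}{w_k}\le\ip{v_n}f+\sum_{k=1}^n\frac{t_n}{t_k}\,t_kJ(w_k).\]
The last sum tends to $0$ by (\ref{energy}) and dominated convergence.
\end{proof}

\begin{remark}
The norm convergence is not new. It is proved in \cite{Wang} for geometric scales and in \cite{MNR} for $t_k=O(2^{-k})$. For arbitrary scales it is \cite[Lemma 3.2]{KRW} when $f\in\BV\cap L_2$, and it extends to $L_2$ because $f\mapsto v_k$ is nonexpansive. Our use of the running maximum is modelled on the pathwise proof of Doob's inequality in \cite{ABPST}.
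\end{remark}

For lacunary scales, Doob's first entrance argument also has a direct counterpart. We shall use it twice.

\begin{lemma}\label{doob}
Let the scales be $r$-lacunary, $f,g\in L_1$, $\lambda>0$ and $m\ge1$. Suppose that $u_k\ge g+\lambda$ on a set $A_k$ for each $k\ge m$, and let $A:=\bigcup_{k\ge m}A_k$. Then
\[\lambda|A|\le\int_A(f-g)+\frac1{1-r}\sum_{k\ge m}t_kP(A_k).\]
\end{lemma}
\begin{proof}
Let $D_k:=A_k\setminus\bigcup_{m\le j<k}A_j$. By Lemma \ref{level},
\[\lambda|D_k|\le\int_{D_k}(f-g)-\int_{D_k}v_k\le\int_{D_k}(f-g)+t_k\sum_{j=m}^kP(A_j).\]
Sum over $k$ and use $\sum_{k\ge j}t_k\le t_j/(1-r)$.
\end{proof}

\section{Multiscale Decompositions in $L_p$, $1\le p<2$}
In this section the scales are $r$-lacunary and $C$ depends only on $r$. For $f\in L_1$ the identity (\ref{energy}) is not available. The next lemma recovers an energy estimate outside a small set. It plays the role of Gundy's decomposition of an $L_1$ martingale \cite{Gundy}. Put
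\[K(\lambda):=\int_\Omega\min\{f^2,\lambda|f|\}\,dx.\]

\begin{lemma}\label{stop}
Let $f\in L_1$ and $\lambda>0$. There are sets $F_1\subset F_2\subset\cdots$ with union $F$, and functions $a_k\in\BV$ and $c_k\in L_1$, such that $w_k=a_k+c_k$ outside $F_k$. The sums $U_k:=a_1+\dots+a_k$ satisfy $|U_k|\le C\lambda$, and
\[\lambda^2|F|+\sum_{k\ge1}\Big\{\|a_k+c_k\|_2^2+\lambda\|c_k\|_1+t_kJ(U_k)+\lambda t_kP(F_k)\Big\}\le CK(\lambda).\]
\end{lemma}
\begin{proof}
Write $f=g+h$ with $g:=f\chi_{\{|f|\le\lambda\}}$, so that $K(\lambda)=\|g\|_2^2+\lambda\|h\|_1$. Let $\Lambda:=8\lambda/(1-r)^2$.

\medskip\noindent\emph{1. Construction.}
Start with $F_0=B_0=\emptyset$. At step $k$, let $F_k$ minimize
\begin{equation}\label{hull}
t_kP(E)+\int_E(\lambda-|h|)\qquad\text{among all sets }E\supset F_{k-1}\cup B_{k-1}.
\end{equation}
If $F_{k-1}\cup B_{k-1}$ has finite perimeter, a minimizer of finite perimeter exists by compactness and lower semicontinuity. Put
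\[d_k:=w_k\chi_{\Omega\setminus F_k},\qquad a_k:=T_\lambda d_k,\qquad c_k:=G_\lambda d_k,\qquad Z_k:=d_1+\dots+d_k,\]
with $Z_0=U_0=0$. Step 2 will show that $J(a_k)<\infty$. By (\ref{select}) we can then choose $s_k\in(\Lambda,2\Lambda)$ so that
\[B_k:=\{|U_k|>s_k\}\quad\text{satisfies}\quad P(B_k)\le J(U_k)/\Lambda,\]
and the construction continues.

Outside $F_k$ we have $Z_k=u_k$. Also $a_k=0$ on $B_{k-1}$ and $|a_k|\le\lambda$, so by induction
\begin{equation}\label{Ubound}
|U_k|\le2\Lambda+\lambda.
\end{equation}

\noindent\emph{2. Level sets.}
Let $s>0$ be such that Lemma \ref{level}(2) holds for $E:=\{w_k>s\}$. Note that $E\setminus F_k=\{d_k>s\}$. By Lemma \ref{level} and (\ref{submod}),
\[\int_{\{d_k>s\}}v_k\ge t_k\big(P(E)-P(E\cap F_k)\big)\ge t_k\big(P(E\cup F_k)-P(F_k)\big).\]
We bound the right side in two ways. Since $P(E\setminus F_k)\le P(E\cup F_k)+P(F_k)$,
\begin{equation}\label{low}
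\int_{\{d_k>s\}}v_k\ge t_kP(\{d_k>s\})-2t_kP(F_k).
\end{equation}
Since $E\cup F_k$ competes in (\ref{hull}), the right side is also at least $\int_{E\setminus F_k}(|h|-\lambda)$. Outside $F_k$ we have $v_k=g+h-Z_k$, so this gives
\begin{equation}\label{high}
\int_{\{d_k>s\}}(Z_k-g)\le\lambda\,|\{d_k>s\}|.
\end{equation}
In the same way, (\ref{low}) and (\ref{high}) hold with $d_k$, $v_k$, $Z_k-g$ replaced by their negatives.

If $Z_{k-1}$ is bounded, then (\ref{high}) and its negative version force $|d_k|\le2\lambda+\|Z_{k-1}\|_\infty$. Hence all $d_k$ and $Z_k$ are bounded. Integrate (\ref{low}) over $0<s<\lambda$ and (\ref{high}) over $s>\lambda$, for both signs. By the coarea formula,
\[t_kJ(a_k)\le\ip{v_k}{a_k}+4\lambda t_kP(F_k)<\infty,\]
and, since $\lambda(x-\lambda)\le x^2/4$,
\begin{equation}\label{ck}
\ip{Z_k-g}{c_k}\le\lambda\|c_k\|_1\le\tfrac14\|d_k\|_2^2.
\end{equation}

\noindent\emph{3. Energy.}
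We have $\ip{Z_k-g}{a_k}=\ip{h-v_k}{a_k}$, so Step 2 yields
\[\ip{Z_k-g}{d_k}\le\ip h{a_k}-t_kJ(a_k)+4\lambda t_kP(F_k)+\tfrac14\|d_k\|_2^2.\]
The left side equals $\frac12\|Z_k-g\|_2^2-\frac12\|Z_{k-1}-g\|_2^2+\frac12\|d_k\|_2^2$. With $D_n:=\sum_{k\le n}t_kJ(a_k)$ we obtain
\begin{equation}\label{en1}
\tfrac12\|Z_n-g\|_2^2+\tfrac14\sum_{k\le n}\|d_k\|_2^2+D_n\le\tfrac12\|g\|_2^2+\ip h{U_n}+4\lambda\sum_{k\le n}t_kP(F_k).
\end{equation}
By lacunarity,
\begin{equation}\label{JU}
\sum_{k\le n}t_kJ(U_k)\le D_n/(1-r).
\end{equation}
The sets $N_k:=F_k\setminus(F_{k-1}\cup B_{k-1})$ are disjoint. Comparing $F_k$ with $F_{k-1}\cup B_{k-1}$ in (\ref{hull}) gives
\[t_kP(F_k)+\lambda|N_k|\le t_kP(F_{k-1})+t_kP(B_{k-1})+\int_{N_k}|h|.\]
Sum over $k\le n$, and use lacunarity, the choice of $B_k$ and (\ref{JU}):
\begin{equation}\label{per}
(1-r)\sum_{k\le n}t_kP(F_k)+\lambda\sum_{k\le n}|N_k|\le\|h\|_1+\frac{1-r}{8\lambda}D_n.
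\end{equation}
Thus the last term of (\ref{en1}) is at most $C\lambda\|h\|_1+\frac12D_n$. By (\ref{Ubound}), $\ip h{U_n}\le C\lambda\|h\|_1$. Therefore
\[\|Z_n\|_2^2+\sum_{k\le n}\|d_k\|_2^2+D_n\le CK(\lambda)\qquad\text{for all }n.\]
With (\ref{ck}), (\ref{JU}) and (\ref{per}), this bounds the sum in the lemma. It also gives $\lambda^2\sum_k|N_k|\le CK(\lambda)$.

\medskip\noindent\emph{4. The measure of $F$.}
Let $\Gamma:=\sum_k|c_k|$. On $B_j$ all $a_k$ with $k>j$ vanish, so $|U_n|=|U_j|>2\lambda$ there for $n\ge j$. Since $|U_n|\le|Z_n|+\Gamma$,
\[\Big|\bigcup_{j\le n}B_j\Big|\le|\{|Z_n|>\lambda\}|+|\{\Gamma>\lambda\}|\le CK(\lambda)/\lambda^2.\]
Finally, $F$ is the union of the sets $B_j$ and $N_j$.
\end{proof}

\begin{theorem}\label{L1}
Let the scales be $r$-lacunary, $f\in L_1$, and $\mathcal Mf:=\sup_k|u_k|+(\sum_kw_k^2)^{1/2}$. Then:
\begin{enumerate}
\item $\lambda|\{\mathcal Mf>\lambda\}|\le C\|f\|_1$ for all $\lambda>0$.
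\item $u_k\to f$ almost everywhere.
\item If $f\in L_p$, $1<p<2$, then $\|\mathcal Mf\|_p\le C_{p,r}\|f\|_p$ and $u_k\to f$ in $L_p$.
\end{enumerate}
\end{theorem}
\begin{proof}~\\
1. Apply Lemma \ref{stop}. Outside $F$ we have $\sup_k|u_k|\le C\lambda+\sum_k|c_k|$ and $w_k=a_k+c_k$. Chebyshev's inequality gives
\begin{equation}\label{dist}
\lambda^2|\{\mathcal Mf>C\lambda\}|\le CK(\lambda)\le C\lambda\|f\|_1.
\end{equation}
2. Fix $\lambda$, keep the notation of Lemma \ref{stop}, and put $H:=\sum_kc_k$ and $R_m:=\sum_{k>m}|c_k|$. Given $\e>0$, choose $\psi\in\BV$ with $\|f-H-\psi\|_1\le\e^2$. By (\ref{select}) there are $\sigma_k\in(\e,2\e)$ such that the sets $A_k:=\{U_k-\psi>\sigma_k\}\setminus F_k$ satisfy
\[\sum_kt_kP(A_k)\le\sum_kt_k\Big\{\frac{J(U_k)+J(\psi)}\e+P(F_k)\Big\}<\infty.\]
For $k\ge m$ we have $u_k\ge\psi+H-R_m+\e$ on $A_k$. Lemma \ref{doob} gives
\[\e\Big|\bigcup_{k\ge m}A_k\Big|\le\e^2+\|R_m\|_1+\frac1{1-r}\sum_{k\ge m}t_kP(A_k).\]
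Letting $m\to\infty$, we get $|\limsup A_k|\le\e$. Almost everywhere outside $F\cup\limsup A_k$ we have $\limsup u_k\le\psi+H+2\e$. Also $\psi+H\le f+\e$ outside a set of measure at most $\e$. Hence
\[|\{\limsup u_k>f+3\e\}|\le|F|+2\e\le C\|f\|_1/\lambda+2\e.\]
Let $\e\to0$ and then $\lambda\to\infty$. This shows that $\limsup u_k\le f$ a.e. The same argument for $-f$ gives $\liminf u_k\ge f$ a.e.

\noindent3. Multiply the first inequality in (\ref{dist}) by $\lambda^{p-3}$ and integrate, using
\[\int_0^\infty\lambda^{p-3}K(\lambda)\,d\lambda=\Big(\frac1{p-1}+\frac1{2-p}\Big)\|f\|_p^p.\]
This gives the bound. Norm convergence follows from 2 by dominated convergence.
\end{proof}

\section{Multiscale Decompositions in $L_p$, $p>2$}
The scales are again $r$-lacunary, and $\theta$ is given by (\ref{pr}). One step of the scheme can at most double a bounded perturbation. On the other hand, the energy of a $\BV$ perturbation decays geometrically, and $p(r)$ is the exponent at which the two effects balance.

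We first prove the decay, in the presence of a highly oscillating background $b$. The argument tracks a residual together with its smoothness, as in the analysis of greedy algorithms in \cite{DT} and the residual estimates in \cite{LRV,KRW}.

\begin{lemma}\label{decay}
Let $0<\delta\le\frac12$ and $\vartheta:=\theta/(1-\delta)$. Run $i\ge1$ steps of the scheme, with $r$-lacunary scales $\tau_1,\dots,\tau_i$, on a datum $b+y$, where $y\in\BV\cap L_2$, $b\in L_2$ and $\|b\|_*\le\delta\tau_i$. The last residual $v_i'$ satisfies
\[\|v_i'-b\|_2^2\le\min\{10\,\vartheta^{i-1}\tau_1,\ 4^i\tau_i\}\,J(y).\]
\end{lemma}
\begin{proof}
Denote the details and residuals by $w_l'$ and $v_l'$. Put $\rho_l:=v_l'-b$ and $e_l:=\tau_lJ(w_l')$. Then $\rho_0=y$ and $\rho_{l-1}=\rho_l+w_l'$. For $1\le l\le i$, (\ref{EL}) gives $\|\rho_l\|_*\le(1+\delta)\tau_l$ and $\ip{\rho_l}{w_l'}\ge(1-\delta)e_l$. Hence
\begin{align}
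\|\rho_l\|_2^2+(1-\delta)e_l&\le\ip{\rho_l}{\rho_{l-1}}\le(1+\delta)\tau_lJ(\rho_{l-1}),\label{d1}\\
\|\rho_l\|_2^2+2(1-\delta)e_l&\le\|\rho_{l-1}\|_2^2,\label{d2}\\
\tau_lJ(\rho_l)&\le\tau_lJ(\rho_{l-1})+e_l.\label{d3}
\end{align}
By (\ref{d1}) and (\ref{d3}), $J(\rho_l)\le4J(\rho_{l-1})$ and $\|\rho_l\|_2^2\le\frac32\tau_lJ(\rho_{l-1})$. This proves the second bound. It also shows that
\[L_l:=\|\rho_l\|_2^2+(1-\delta)(1+\theta)\tau_lJ(\rho_l)\]
satisfies $L_1\le10\tau_1J(y)$. For $l\ge2$, add (\ref{d1}), (\ref{d2}), (\ref{d3}) with the weights $1-\theta$, $\theta$, $(1-\delta)(1+\theta)$. The terms $e_l$ cancel, and since $2\tau_l\le\theta(1+\theta)\tau_{l-1}$,
\[L_l\le\theta\|\rho_{l-1}\|_2^2+2(1-\theta\delta)\tau_lJ(\rho_{l-1})\le\vartheta L_{l-1}.\qedhere\]
\end{proof}

Fix $2<p<p(r)$ and $f\in L_p$. In the rest of this section $C$ depends only on $p$ and $r$. Since $2^{p-2}\theta<1$, we can fix $\delta=\delta(p,r)\in(0,\frac12]$ with $2^{p-2}\vartheta<1$. Put
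\[E_k(\lambda):=t_kJ(G_\lambda w_k)=\ip{v_k}{G_\lambda w_k},\qquad I_k:=\int_0^\infty\lambda^{p-3}E_k(\lambda)\,d\lambda.\]
The two expressions for $E_k$ agree by Lemma \ref{level} and the coarea formula. By (\ref{contr}),
\begin{equation}\label{crude}
I_k\le C\int_\Omega|v_k||w_k|^{p-1}\le C2^{kp}\|f\|_p^p.
\end{equation}
For $\lambda>0$ define
\[X_m:=\sum_{j=1}^mG_{\lambda/(m-j+1)^2}\,w_j,\qquad \xi_m(\lambda):=\sum_{j=1}^mr^{m-j}E_j\Big(\frac\lambda{(m-j+1)^2}\Big).\]
Since $\sum_{i\ge1}i^{-2}<2$ and $\sum_{i\ge1}r^ii^{2(p-2)}<\infty$, we have
\begin{gather}
\|u_m-X_m\|_\infty\le2\lambda,\qquad t_mJ(X_m)\le\xi_m(\lambda),\label{X}\\
\sum_{m\le N}\int_0^\infty\lambda^{p-3}\xi_m(\lambda)\,d\lambda\le C\sum_{j\le N}I_j.\label{xi}
\end{gather}

\begin{lemma}\label{sumI}
$\sum_kI_k\le C\|f\|_p^p$.
\end{lemma}
\begin{proof}
Fix $\lambda>0$ and an integer $n\ge2$. Apply the scheme to $h:=G_\lambda f$ with the scales $\delta t_k$, and call the partial sums $h_k$ and the residuals $b_k$. By (\ref{EL}), (\ref{energy}) and lacunarity,
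\begin{equation}\label{hk}
\|b_k\|_*\le\delta t_k,\qquad\sum_k\big\{\|b_{k-1}-b_k\|_2^2+t_kJ(h_k)\big\}\le C\|h\|_2^2.
\end{equation}

Let $m\ge1$ and $k:=m+n$. Run the scheme on the datum $h-X_m$ with the scales $t_{m+1},\dots,t_{m+n}$, obtaining details $w_i'$ and residuals $v_i'$. For $i\in\{n-1,n\}$ apply Lemma \ref{decay} with $b=b_{m+i}$ and $y=h_{m+i}-X_m$. As $J(y)\le J(h_{m+i})+J(X_m)$, we may use a different entry of the minimum for each term:
\begin{equation}\label{aux}
\|v_i'-b_{m+i}\|_2^2\le4^nt_{m+i}J(h_{m+i})+10\,\vartheta^{n-2}\xi_m(\lambda).
\end{equation}
We also have
\begin{equation}\label{wn}
w_n'=(v_{n-1}'-b_{k-1})-(v_n'-b_k)+(b_{k-1}-b_k).
\end{equation}

Next we compare this run with the true one. By (\ref{X}), $\|v_m-(h-X_m)\|_\infty\le3\lambda$. With $\mu:=3\cdot2^n\lambda$, (\ref{contr}) gives $|v_k-v_n'|\le\mu$ and $|w_k-w_n'|\le\mu$. Let $\phi:=G_{2\mu}w_k$. Where $\phi\ne0$ we have $|w_n'|\ge\mu+|\phi|$. Therefore
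\begin{align*}
E_k(2\mu)&=\ip{v_k-v_n'}\phi+\ip{v_n'-b_k}\phi+\ip{b_k}\phi\\
&\le\|w_n'\|_2^2+\|v_n'-b_k\|_2\|w_n'\|_2+\delta E_k(2\mu).
\end{align*}
Absorb the last term, insert (\ref{wn}) and (\ref{aux}), and sum over $m$ using (\ref{hk}):
\[\sum_{m=1}^NE_{m+n}(6\cdot2^n\lambda)\le C4^n\|G_\lambda f\|_2^2+C\vartheta^n\sum_{m=1}^N\xi_m(\lambda).\]
Here $C$ does not depend on $n$. Multiply by $\lambda^{p-3}$ and integrate. By (\ref{xi}),
\[\sum_{m=1}^NI_{m+n}\le C2^{np}\|f\|_p^p+C(2^{p-2}\vartheta)^n\sum_{j=1}^NI_j.\]
Choose $n=n(p,r)$ so that the last coefficient is at most $\frac12$. By (\ref{crude}), each $I_j$ is finite and $I_1+\dots+I_n\le C\|f\|_p^p$. Hence $\sum_{j\le N}I_j\le C\|f\|_p^p$ for every $N$.
\end{proof}

\begin{theorem}\label{Lp}
Let the scales be $r$-lacunary, $2<p<p(r)$ and $f\in L_p$. Then $\|\sup_k|u_k|\|_p\le C_{p,r}\|f\|_p$ and $u_k\to f$ in $L_p$.
\end{theorem}
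\begin{proof}
Fix $\lambda>0$. By (\ref{select}) and (\ref{X}), choose $s_k\in(4\lambda,5\lambda)$ so that $A_k:=\{X_k>s_k\}$ satisfies $t_kP(A_k)\le\xi_k(\lambda)/\lambda$. Then $\{u_k>7\lambda\}\subset A_k\subset\{u_k>2\lambda\}$. Lemma \ref{doob} with $g\equiv\lambda$ gives
\[\lambda|\{\sup_ku_k>7\lambda\}|\le\|G_\lambda f\|_1+\frac1{(1-r)\lambda}\sum_k\xi_k(\lambda).\]
Multiply by $\lambda^{p-2}$ and integrate. By (\ref{xi}) and Lemma \ref{sumI}, $\|\sup_ku_k^+\|_p^p\le C\|f\|_p^p$. The same holds for $-f$. Norm convergence follows from Theorem \ref{L2} by dominated convergence.
\end{proof}

Theorems \ref{L2}, \ref{L1} and \ref{Lp} prove parts 1--3 of Theorem \ref{main}.

\begin{corollary}
If $t_{k+1}/t_k\to0$, then $u_k\to f$ in $L_p$ for every $1<p<\infty$ and every $f\in L_p$.
\end{corollary}
\begin{proof}
Choose $r$ with $p(r)>p$, and $m$ such that $(t_k)_{k>m}$ is $r$-lacunary. Apply part 3 of Theorem \ref{main} to the datum $v_m\in L_p$.
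\end{proof}

\section{A Counterexample for Large $p$}
The scheme (\ref{scheme}) also makes sense on a finite connected graph with vertex masses $m_x>0$ and edge weights $c_{xy}>0$. There we put
\[\|u\|_p^p:=\sum_xm_x|u(x)|^p,\qquad J(u):=\sum_{\text{edges }xy}c_{xy}|u(x)-u(y)|.\]
Truncating the minimizer shows that $\|w_k\|_\infty\le\|v_{k-1}\|_\infty$, so $\|v_k\|_\infty\le2^k\|f\|_\infty$. The optimality condition is
\begin{equation}\label{ELg}
m_xv_k(x)=t_k\sum_{y\sim x}c_{xy}z_k(x,y),
\end{equation}
where $|z_k|\le1$ and $z_k(x,y)$ is the sign of $w_k(x)-w_k(y)$ whenever this difference is nonzero. We first show that it is enough to find an example on a graph.

\begin{lemma}\label{transfer}
Fix $d\ge3$, a graph as above, a function $f$ on it, and scales $t_k$. For small $\eta>0$ there are bounded Lipschitz domains $\Omega_\eta\subset\R^d$ and functions $f^\eta$, taking the same values as $f$, with the following property. If $u_k^\eta$ are the partial sums for $f^\eta$ with the scales $t_k/\eta$, then $\|f^\eta\|_p\to\|f\|_p$ and $\|u_k^\eta\|_p\to\|u_k\|_p$ as $\eta\to0$, for all $k$ and $1\le p<\infty$.
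\end{lemma}
\begin{proof}
Place the vertices in general position in $\R^d$, so that the segments representing the edges meet only at common endpoints. Let $B_x$ be the open ball of volume $m_x$ centred at $x$. After dilating the configuration of centres, the closed balls are disjoint, each segment meets only its two end balls, and its midpoint lies outside them. Let $\Omega_\eta$ be the union of the balls and of the open circular cylinders of cross-section $\eta c_{xy}$ around the segments. For small $\eta$ this is a Lipschitz domain, and the cylinders have volume $O(\eta)$.

Extend a function $w$ on the graph by giving it the value $w(x)$ on $B_x$ and on the adjacent half-cylinders. The extension has total variation $\eta J(w)$. Let $f^\eta$ be the extension of $f$.

For fixed $k$, the functions $v_k^\eta$ and $w_k^\eta$ are bounded uniformly in $\eta$. So it suffices to prove, by induction on $k$, that $w_k^\eta\to w_k(x)$ in $L_2(B_x)$ for each $x$. Assume that $v_{k-1}^\eta\to v_{k-1}(x)$ in each $L_2(B_x)$. Testing with the extension of $w_k$ shows that the upper limit of the minimal values at step $k$ is at most the minimal value on the graph. In particular $J(w_k^\eta)=O(\eta)$. By the Sobolev--Poincar\'e inequality, the mean $\omega^\eta(x)$ of $w_k^\eta$ on $B_x$ satisfies
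\[\|w_k^\eta-\omega^\eta(x)\|_{L_{d/(d-1)}(B_x)}=O(\eta).\]
Pass to a subsequence along which $\omega^\eta\to\omega$.

Fix $\rho>0$ less than a third of every radius. In the cylinder of an edge $xy$, take the piece at axial distance between $\rho$ and $2\rho$ from $x$, and the corresponding piece near $y$. By H\"older's inequality, the means of $w_k^\eta$ on these pieces differ from $\omega^\eta(x)$ and $\omega^\eta(y)$ by $O(\eta^{1/d})$. So the variation of $w_k^\eta$ on the subcylinder spanned by the two pieces is at least $\eta c_{xy}(|\omega(x)-\omega(y)|-o(1))$. These subcylinders are disjoint for small $\eta$. Hence $\liminf J(w_k^\eta)/\eta\ge J(\omega)$, and $\omega$ solves the minimization problem on the graph. By uniqueness $\omega=w_k$.
\end{proof}

\begin{theorem}\label{counter}
For each $0<r<1$ there is $p^*(r)<\infty$ with the following property. For $p>p^*(r)$, $d\ge3$ and $M>0$, there are a bounded Lipschitz domain in $\R^d$, a characteristic function $f$ and $t_0>0$ such that the scheme with $t_k=t_0r^k$ satisfies $\|u_k\|_p>M\|f\|_p$ for some $k$. For all sufficiently small $r$ one can take $p^*(r)=1+280\log_2(1/r)$.
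\end{theorem}
\begin{proof}
By Lemma \ref{transfer} we may work on a graph, with $t_k=r^k$. Let $\e:=r^N\le\frac18$, where the integer $N=N(r)\ge1$ is fixed in Step 3. The graph consists of a root and $L\ge2$ generations. Generation $g$, $0\le g<L$, will at least double the amplitude during the steps $k_g<k\le k_{g+1}$, where $k_g:=1+9Ng$. Only steps $k\le k_L$ are considered.

\medskip\noindent\emph{1. Two kinds of vertices.}
The root $o_0$ has mass $1$, and $f$ is its characteristic function. The other vertices are added one at a time. The $i$-th added vertex $x$ is joined to one or three earlier vertices, its \emph{parents}, by edges of weight $c_x:=\e^i$. The edges from $x$ to later vertices then have total weight at most $2\e c_x$. The edges at the root have total weight at most $2\e$, so $|v_k(o_0)|\le2\e$ for $k\ge1$.

A \emph{median vertex} $x$ has three parents, and a mass so small that $2^km_x<\frac12t_kc_x$ for $k\le k_L$. Then
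\begin{equation}\label{median}
w_k(x)\text{ is the median of the values of }w_k\text{ at the parents}.
\end{equation}
Indeed, otherwise the right side of (\ref{ELg}) has modulus at least $(1-2\e)t_kc_x$, while the left side has modulus at most $2^km_x$.

A \emph{clipping vertex} $x$ has one parent $y$. Its mass is specified through its \emph{level} $\ell_k:=t_kc_x/m_x$. Since $v_k(x)=-u_k(x)$, (\ref{ELg}) reads $-u_k(x)=\ell_k(z_k(x,y)+\zeta_k)$ with $|\zeta_k|\le2\e$. This means that
\begin{equation}\label{clip}
\begin{gathered}
u_k(x)\text{ is the projection of }u_{k-1}(x)+w_k(y)\\
\text{onto the interval }[-(1+\zeta_k)\ell_k,\ (1-\zeta_k)\ell_k].
\end{gathered}
\end{equation}

\noindent\emph{2. The generations.}
Let $q\in[2,4]^L$ be a parameter, $\sigma_0:=1$ and $\sigma_g:=-q_g\sigma_{g-1}$. Suppose that $o_g$ has been defined. Write $\sigma:=|\sigma_g|$ and $n_j:=k_g+jN$ for $1\le j\le8$. Generation $g$ consists of the following $271$ vertices, added in this order:
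\begin{itemize}
\item clipping vertices $\alpha_j$ and $\beta_j$ with parent $o_g$, and with levels $\frac\sigma2r^{k-n_j}$ and $\sigma r^{k-n_j}$ respectively;
\item median vertices $y_{\{j\}}$ with parents $o_g,\alpha_j,\beta_j$;
\item for $i<j$, a clipping vertex $y_{\{i,j\}}$ with parent $y_{\{i\}}$ and level $\frac\sigma2r^{k-n_j}$;
\item for $S\subset\{1,\dots,8\}$ with $|S|\ge3$, in order of increasing size, a median vertex $y_S$ whose parents are $y_{S\setminus\{a\}}$ for three distinct $a\in S$.
\end{itemize}
Put $o_{g+1}:=y_{\{1,\dots,8\}}$.

The masses depend continuously on $q$, and hence so do the minimizers. Let $\Phi_g(q)$ be the point of $[2,4]$ nearest to $-u_{k_g}(o_g)/\sigma_{g-1}$, for $1\le g\le L$. By Brouwer's theorem we can fix $q$ with $\Phi(q)=q$.

\medskip\noindent\emph{3. Amplification.}
We prove by induction that
\begin{equation}\label{ind}
|u_{k_g}(o_g)-\sigma_g|\le2\e|\sigma_g|,\qquad|u_k(o_g)|\le2|\sigma_g|\quad(k\le k_g),
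\end{equation}
and that $u_{k_g}(o_g)=\sigma_g$ if $g\ge1$. The case $g=0$ follows from $|v_1(o_0)|\le2\e$. Assume (\ref{ind}) for some $g<L$. The rules (\ref{median}) and (\ref{clip}) are symmetric under a change of sign, so we may suppose that $\sigma_g=\sigma>0$.

For $k\le k_g$ all levels in generation $g$ are at least $\sigma/(2\e)$. So no clipping occurs there, and $u_k(x)=u_k(o_g)$ for every $x$ in this generation.

For $k\ge k_g$, every clipping vertex $x$ of an earlier generation satisfies $|u_k(x)|\le2\ell_k\le2\e\sigma$. Thus for $k>k_g$ we have $|w_k|\le4\e\sigma$ at those vertices and at the root. By (\ref{median}) the same bound holds at the earlier median vertices. In particular
\[|w_k(o_g)|\le4\e\sigma\qquad(k>k_g).\]

Now let $k_g<k\le k_{g+1}$. We write $\approx$ for equality up to an error $(CN)^C\e\sigma$, uniformly in these $k$, with an absolute constant $C$. Both rules preserve this relation. The median is $1$-Lipschitz in the maximum norm. The projection in (\ref{clip}) is $1$-Lipschitz in its argument and in the endpoints, so over $9N$ steps it multiplies errors by at most $CN$. In the computations below its argument lies, up to the error, in $[0,\sigma]$. As long as the errors are at most $\sigma/2$, the term $\zeta_k\ell_k$ therefore matters only when $\ell_k\le4\sigma$, and then it has modulus at most $8\e\sigma$.

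A generation has a fixed number of vertices, so a single absolute $C$ serves throughout. We choose $N$ with $(CN)^Cr^N\le\frac18$. For small $r$ we can take $N=1$.

Define pulses with disjoint supports by
\[\pi_j(k):=-\tfrac\sigma2(1-r)r^{k-1-n_j}\quad\text{for }n_j<k\le n_j+N,\qquad\pi_j(k):=0\quad\text{otherwise}.\]
Then $\sum_k\pi_j(k)=-\frac\sigma2(1-\e)$. We claim that
\begin{equation}\label{pulse}
w_k(y_S)\approx\sum_{j\in S}\pi_j(k)\qquad\text{for all }S\neq\emptyset.
\end{equation}

First let $S=\{j\}$. By (\ref{clip}),
\[u_k(\alpha_j)\approx\sigma\min\{1,\tfrac12r^{k-n_j}\},\qquad u_k(\beta_j)\approx\sigma\min\{1,r^{k-n_j}\}.\]
For $k\le n_j$ we have $w_k(o_g)\approx w_k(\beta_j)\approx0$. For $k>n_j$ the values of $w_k$ at $o_g,\alpha_j,\beta_j$ are $\approx0,\pi_j(k),2\pi_j(k)$. In both cases the median is $\approx\pi_j(k)$.

Next let $S=\{i,j\}$ with $i<j$. Within the allowed error we may replace the parent's increments by $\pi_i$, and the level by $\ell_k':=\frac\sigma2(r^{k-n_j}+\e)$. The unclipped trajectory equals $\sigma$ up to step $n_i$, then $\frac\sigma2(1+r^{k-n_i})$ up to step $n_i+N$, and then $\frac\sigma2(1+\e)$. It is at most $\ell_k'$ for $k\le n_j$, because $n_j\ge n_i+N$ and $1+s\le s/\e+\e$ for $s\ge\e$. It equals $\ell_k'$ at $k=n_j$, and from then on the clipped trajectory follows $\ell_k'$. This gives (\ref{pulse}).

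Finally let $|S|\ge3$. At each step at most one pulse $\pi_j$ is nonzero. If $j\in S$, at least two parents of $y_S$ carry it, and if $j\notin S$, none does. So (\ref{pulse}) follows from (\ref{median}) by induction on $|S|$.

Summing (\ref{pulse}) for $S=\{1,\dots,8\}$, we find that $|u_k(o_{g+1})|\le4\sigma$ for $k\le k_{g+1}$ and $u_{k_{g+1}}(o_{g+1})\approx-3\sigma$. Thus $-u_{k_{g+1}}(o_{g+1})/\sigma_g$ lies in $(2,4)$, and so it equals $\Phi_{g+1}(q)=q_{g+1}$. This completes the induction.

\medskip\noindent\emph{4. Conclusion.}
Let $g=L-1$. The vertex $\beta_1$ of this generation has $u_{k_g}(\beta_1)=\sigma_g$, and its mass is $c_{\beta_1}r^{n_1}/|\sigma_g|\ge\e^{271L}\e^{9L}/|\sigma_g|$. Hence $\|f\|_p=1$ and
\[\|u_{k_g}\|_p^p\ge2^{(L-1)(p-1)}\e^{280L}.\]
The right side tends to infinity with $L$ when $p>p^*(r):=1+280N\log_2(1/r)$.
\end{proof}

\begin{remark}
This completes the proof of Theorem \ref{main}. For $d\ge3$ and small $r$, the critical exponent for a maximal inequality that is uniform in the domain lies between $1+\log_2(1/r)$ and $1+280\log_2(1/r)$. We have not determined its exact value. The domain in Theorem \ref{counter} depends on $M$, and we do not know whether $L_p$ convergence can fail on a fixed Lipschitz domain. We also do not know whether lacunarity is needed in Theorem \ref{L1}.
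\end{remark}

\begin{thebibliography}{99}
\bibitem{ABPST} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer and J. Temme, A trajectorial interpretation of Doob's martingale inequalities, \emph{Ann. Appl. Probab.} 23 (2013), 1494--1505.
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{ABCM} F. Andreu, C. Ballester, V. Caselles and J. M. Maz\'on, Minimizing total variation flow, \emph{Differential Integral Equations} 14 (2001), 321--360.
\bibitem{DT} R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, \emph{Adv. Comput. Math.} 5 (1996), 173--187.
\bibitem{Gundy} R. F. Gundy, A decomposition for $L^1$-bounded martingales, \emph{Ann. Math. Statist.} 39 (1968), 134--138.
\bibitem{KRW} S. Kindermann, E. Resmerita and T. Wolf, Multiscale hierarchical decomposition methods for ill-posed problems, \emph{Inverse Problems} 39 (2023), 125013; arXiv:2304.08332.
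\bibitem{LM} M.-J. Lai and L. Matamba Messi, $(BV,L^2)$ multiscale hierarchical decomposition: modes and rates of convergence, preprint.
\bibitem{LRV} W. Li, E. Resmerita and L. A. Vese, Multiscale hierarchical image decomposition and refinements: qualitative and quantitative results, \emph{SIAM J. Imaging Sci.} 14 (2021), 844--877.
\bibitem{Meyer} Y. Meyer, \emph{Oscillating Patterns in Image Processing and Nonlinear Evolution Equations}, American Mathematical Society, 2001.
\bibitem{MNR} K. Modin, A. Nachman and L. Rondi, A multiscale theory for image registration and nonlinear inverse problems, \emph{Adv. Math.} 346 (2019), 1009--1066.
\bibitem{RR} S. Rebegoldi and L. Rondi, On the optimality of convergence conditions for multiscale decompositions in imaging and inverse problems, arXiv:2503.00827.
\bibitem{ROF} L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, \emph{Phys. D} 60 (1992), 259--268.
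\bibitem{TNV} E. Tadmor, S. Nezzar and L. Vese, A multiscale image representation using hierarchical $(BV,L^2)$ decompositions, \emph{Multiscale Model. Simul.} 2 (2004), 554--579.
\bibitem{Wang} X. Wang, Multiscale decompositions and optimization, arXiv:1301.5041.
\end{thebibliography}

\end{document}
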